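# Counting the clusters of a generalized gamma prior with a single Poisson process

Claude

*Autonomous unpublished manuscript*

**Summary.** Lijoi, Mena and Prünster showed that the number $K_n$ of clusters in a sample of size $n$ from a generalized gamma prior, with parameters $\beta\geqslant 0$ and $\sigma\in(0,1)$, is almost surely asymptotic to $S_\sigma n^\sigma$, and they gave the density of the positive random variable $S_\sigma$. We give a short proof of this theorem. If the observations arrive at a rate equal to the total mass of the unnormalized random measure, then the times at which new clusters appear form a Poisson process. The theorem follows from the strong law of large numbers, without martingales, moment calculations, occupancy estimates or the law of the partition. For the same priors, the construction also gives the Gibbs form of the partition, the exact distribution of $K_n$, the limiting proportion of clusters of each size and a law of the iterated logarithm. The contribution is the proof: the results and the Poisson embedding are known.

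*Keywords*: Bayesian non-parametric inference; Generalized gamma process; Gibbs-type partition; Marking theorem; Number of clusters; Poisson process

## 1. Introduction

A discrete prior on the mixing measure of a mixture model determines how many components a sample is expected to occupy. With the Dirichlet process, the number $K_n$ of components occupied by $n$ observations grows logarithmically (Korwar and Hollander, 1973). Lijoi *et al.* (2007) studied the prior $\mathrm{GG}(\beta,\sigma)$ that results from normalizing the generalized gamma process of Brix (1999). Their main theorem, proposition 3 of that paper, says that $K_n/n^\sigma$ converges almost surely to a positive random variable with an explicit density.

Three routes to this theorem are available. Lijoi *et al.* (2007) analysed a likelihood ratio martingale, adapting Pitman (2006). Alternatively one can condition on the weights of the prior and apply the occupancy theory of Karlin (1967); see Pitman (2003), Gnedin *et al.* (2007) and, for recent refinements, Wang (2026). Finally, Bercu and Favaro (2024) gave a simpler martingale argument for the two-parameter Poisson–Dirichlet process, which covers the case $\beta=0$. Here the theorem is read off from an exact identity, which expresses $K_n$ as a unit rate Poisson process evaluated at a random time.

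The ingredients of the identity come from earlier work. Poissonization of the sample is classical (Karlin, 1967) and was applied to subordinators by Gnedin *et al.* (2006). The Poisson process obtained by attaching exponential times to the jumps of a subordinator appears in the study of size-biased sampling by Perman *et al.* (1992), and in the series representations of Lee *et al.* (2019). The arrival time of the $n$th observation is the latent variable of James *et al.* (2009). The closest work is Di Benedetto *et al.* (2021). They described the embedding that we use and recovered the law of the partition from it. They also proved strong laws for a different, non-exchangeable model by combining Poisson counts with a change of time. To our knowledge, these ideas have not been assembled into the proof given here.

We use the following notation. Let $\nu$ be a non-atomic measure on $(0,\infty)$ such that

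$$
\nu\{(0,\infty)\}=\infty,\qquad \int_0^\infty \min(s,1)\,\nu(\mathrm ds)<\infty. \tag{1}
$$

Let $J=(J_1,J_2,\ldots)$ list, in decreasing order, the points of a Poisson process with mean measure $\nu$. By conditions (1) there are infinitely many points and $\sum_i\min(J_i,1)$ has finite mean. Hence $T=\sum_iJ_i$ is almost surely positive and finite. The model is

$$
X_m\,|\,\tilde P\ \overset{\mathrm{IID}}{\sim}\ \tilde P,\qquad \tilde P=\sum_{i\geqslant1}\frac{J_i}{T}\,\delta_{Z_i}, \tag{2}
$$

where the $Z_i$ are independent and identically distributed (IID) with a non-atomic law, independently of $J$. The $Z_i$ are almost surely distinct, so $X_m=Z_{L_m}$ for a unique label $L_m$. Given $J$, the labels are IID with $\mathbb P(L_m=i\,|\,J)=J_i/T$. The ties among $L_1,\ldots,L_n$ define an exchangeable partition $\Pi_n$ of $\{1,\ldots,n\}$. It has $K_n$ clusters, of which $K_{n,j}$ have size $j$.

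Section 2 states the identity, which holds for every $\nu$ as above. Section 3 applies it to generalized gamma priors, and Section 4 compares the argument with the earlier ones. Proofs are in Appendix A, where the main theorem requires only Appendices A.1 and A.3.

## 2. A general representation for the number of clusters

We rely on two textbook facts.

(a) *Marking* (Last and Penrose, 2017, theorems 5.1, 5.2 and 5.6). Suppose that, given a Poisson process with $\sigma$-finite mean measure $\mu$, its points $x$ receive independent marks with laws $Q(x,\cdot)$. Then the pairs (point, mark) form a Poisson process with mean measure $\mu(\mathrm dx)\,Q(x,\mathrm dy)$, whose restrictions to disjoint sets are independent. The marks alone form a Poisson process with mean measure $\int Q(x,\cdot)\,\mu(\mathrm dx)$.

(b) *The strong law of large numbers*. For a unit rate Poisson process on $(0,\infty)$, almost surely the $n$th point is asymptotic to $n$ as $n\to\infty$. Equivalently, the number of points in $(0,x]$ is asymptotic to $x$ as $x\to\infty$.

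Define

$$
\psi(t)=\int_0^\infty\{1-\exp(-ts)\}\,\nu(\mathrm ds),\qquad t\geqslant0 .
$$

By conditions (1), $\psi$ is a continuous increasing bijection of $[0,\infty)$. Let $W_1<W_2<\ldots$ be the points of a unit rate Poisson process that is independent of all the variables in model (2). Adjoining it to the probability space does not affect any statement about that model. We let the $n$th observation arrive at time

$$
U_n=W_n/T .
$$

**Proposition 1.** Assume conditions (1) and model (2). There is a unit rate Poisson counting process $N$, on the same probability space, such that almost surely

$$
K_n=N\{\psi(U_n)\}\qquad\text{for all } n\geqslant1. \tag{3}
$$

Moreover, $\mathbb E[\exp(-tT)]=\exp\{-\psi(t)\}$ for $t\geqslant0$.

The last assertion is Campbell's formula, which here comes as a by-product. The reason for choosing the arrival rate $T$ is that it cancels the normalization in model (2). Atom $i$ is then visited at rate $J_i$, which involves no other jump, so the time of its first visit is a mark in the sense of fact (a).

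We do not assert that $N$ is independent of $T$ or of the $U_n$, and no such independence is needed. The strong law for $N$ is a property of almost every path, so it holds along every sequence of times that tends to infinity, whether random or not.

## 3. The generalized gamma case

Fix $\sigma\in(0,1)$ and $\beta\geqslant0$. Lijoi *et al.* (2007) defined the $\mathrm{GG}(\beta,\sigma)$ prior as model (2) with jump intensity $\Gamma(1-\sigma)^{-1}\exp(-\tau s)s^{-1-\sigma}$, where $\beta=\tau^\sigma/\sigma$. Multiplying all the jumps by $\sigma^{1/\sigma}$ leaves $\tilde P$ unchanged, so we may take

$$
\nu(\mathrm ds)=\frac{\sigma}{\Gamma(1-\sigma)}\exp(-bs)\,s^{-1-\sigma}\,\mathrm ds,\qquad b=\beta^{1/\sigma}. \tag{4}
$$

This measure satisfies conditions (1). For $t>0$, a gamma integral gives $\psi'(t)=\int s\exp(-ts)\,\nu(\mathrm ds)=\sigma(b+t)^{\sigma-1}$. Since $\psi(0)=0$,

$$
\psi(t)=(b+t)^\sigma-\beta. \tag{5}
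$$

Propositions 2 and 3 and corollary 1 below are the results bearing the same numbers in Lijoi *et al.* (2007).

### 3.1. The distribution of the partition

Write $(a)_n=a(a+1)\cdots(a+n-1)$, with $(a)_0=1$, and set

$$
\mathcal G(n,k,\sigma)=\frac1{k!}\sum_{j=0}^k(-1)^j\binom kj(-j\sigma)_n,\qquad
\Gamma(a;x)=\int_x^\infty y^{a-1}\exp(-y)\,\mathrm dy .
$$

**Proposition 2.** Under a $\mathrm{GG}(\beta,\sigma)$ prior, each partition of $\{1,\ldots,n\}$ into clusters of sizes $n_1,\ldots,n_k$ has probability $V_{n,k}\prod_{j=1}^k(1-\sigma)_{n_j-1}$, where

$$
V_{n,k}=\frac{\sigma^{k-1}\exp(\beta)}{\Gamma(n)}\int_\beta^\infty\Big\{1-\Big(\frac\beta y\Big)^{1/\sigma}\Big\}^{n-1}y^{k-1}\exp(-y)\,\mathrm dy. \tag{6}
$$

Thus the partition is of Gibbs type. Furthermore, for $1\leqslant k\leqslant n$,

$$
\mathbb P(K_n=k)=\frac{\exp(\beta)\,\mathcal G(n,k,\sigma)}{\sigma\,\Gamma(n)}\sum_{i=0}^{n-1}\binom{n-1}{i}(-1)^i\beta^{i/\sigma}\,\Gamma\Big(k-\frac i\sigma;\beta\Big), \tag{7}
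$$

where the sum is read as $\Gamma(k)$ when $\beta=0$.

None of the limit theorems below uses this proposition.

### 3.2. The growth of the number of clusters

Let $f_\sigma$ be the positive stable density with Laplace transform $\exp(-t^\sigma)$. We can now state the main theorem.

**Proposition 3.** Consider a $\mathrm{GG}(\beta,\sigma)$ prior with $\beta\geqslant0$ and $\sigma\in(0,1)$, and let $T$ be the sum of the jumps under scaling (4). Then, almost surely,

$$
K_n/n^\sigma\to S_\sigma=T^{-\sigma}. \tag{8}
$$

The limit is strictly positive and finite, and has density

$$
g_{\beta,\sigma}(s)=\exp\Big\{\beta-\Big(\frac\beta s\Big)^{1/\sigma}\Big\}\frac{f_\sigma(s^{-1/\sigma})}{\sigma s^{1+1/\sigma}},\qquad s>0. \tag{9}
$$

In the inverse Gaussian case $\sigma=\frac12$ we have $f_{1/2}(x)=(4\pi x^3)^{-1/2}\exp\{-1/(4x)\}$, and density (9) becomes $\pi^{-1/2}\exp(\beta-\beta^2/s^2-s^2/4)$.

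Following the $j$th visit to each atom, instead of the first, gives the behaviour of the small clusters.

**Corollary 1.** Under the assumptions of proposition 3, almost surely, for every $j\geqslant1$,

$$
\frac{K_{n,j}}{K_n}\to p_{\sigma,j}=\frac{\sigma(1-\sigma)_{j-1}}{j!}.
$$

Because identity (3) is exact, finer properties of the paths of $N$ also pass to $K_n$.

**Proposition 4.** Under the assumptions of proposition 3, almost surely, for either choice of sign,

$$
\limsup_{n\to\infty}\frac{\pm(K_n-S_\sigma n^\sigma)}{(2n^\sigma\log\log n)^{1/2}}=S_\sigma^{1/2}.
$$

Bercu and Favaro (2024), theorem 2.4, proved this law for the two-parameter Poisson–Dirichlet process, using limit theorems for martingale tails. Their result includes $\beta=0$ and extends to $\beta>0$ by absolute continuity. Here it reduces to the classical law for IID sums.

## 4. Comparison with earlier proofs

Our proof of proposition 3 uses fact (a) twice and fact (b) twice, and then reads the law of $T$ from its Laplace transform. We list what each earlier route requires, so that the saving can be judged.

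*The likelihood ratio route.* Lijoi *et al.* (2007) first obtain the law of $\Pi_n$ from a general formula of Pitman (2003). They form its likelihood ratio with respect to the case $\beta=0$ and apply martingale convergence. They must then find the asymptotic behaviour of a sum of incomplete gamma functions at the random argument $K_n$, identify the limit and change the measure back. None of these steps occurs here.

*The occupancy route.* This is the route through proposition 13 of Pitman (2003), and its steps are set out in Gnedin *et al.* (2007). The strong law for a Poisson process gives the rate of decay of the ranked weights. An Abelian theorem converts this into the growth of the conditional mean of the Poissonized count (their proposition 17). That mean is compared with the mean for a fixed sample size (their lemma 1). Lastly, Karlin's strong law shows that $K_n$ is equivalent to its conditional mean, through a variance bound and a subsequence argument (their proposition 2).

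That route treats the randomness of the weights and that of the sample separately, and is short only when these results are quoted. Taken together, the two sources of randomness produce an exact Poisson process. One use of marking therefore replaces the last three steps.

*The linear martingale route.* When $\beta=0$, the conditional probability of a new cluster is linear in $K_n$, and a limit for $K_n/n^\sigma$ follows quickly once this prediction rule has been derived (Bercu and Favaro, 2024, theorem 2.1). The law of the limit, and with it positivity, is then found by computing all moments. The prediction rule is not linear when $\beta>0$. A change of measure is then needed, together with an expression for its density in terms of the limit. In our proof convergence, positivity and the equality $S_\sigma=T^{-\sigma}$ come from one line, for all $\beta$.

The strong laws of Di Benedetto *et al.* (2021), proposition 5 and corollary 6, are nearest in method, but do not contain proposition 3. In their model the atoms become available gradually, the jump intensity has two finite moments and the number of clusters has a deterministic asymptotic equivalent. In model (2) the speed $T$ of the clock stays random, and this is the source of the random limit.

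## 5. Concluding remarks

The form of the prior enters the proof of proposition 3 only through equation (5). For any $\nu$ as in Section 1, concavity of $\psi$ places $\psi(ct)/\psi(t)$ between $1$ and $c$, for $c,t>0$. Proposition 1 and fact (b) therefore give

$$
K_n/\psi(n/T)\to1\qquad\text{almost surely}.
$$

For the Dirichlet process with total mass $a$ we have $\psi(t)=a\log(1+t)$, and we recover the limit $K_n/\log(n)\to a$ of Korwar and Hollander (1973). This also explains why one limit is constant and the other is random: the factor $1/T$ is negligible inside a logarithm but not inside a power.

## Appendix A

### A.1. Proof of proposition 1

Condition on $J$. The times $U_m$ then form a Poisson process of rate $T$, and the labels $L_m$ are independent marks, equal to $i$ with probability $J_i/T$. By fact (a), the sets of visiting times

$$
C_i=\{U_m:L_m=i\},\qquad i\geqslant1,
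$$

are conditionally independent Poisson processes with rates $J_i$. The first visits $D_i=\min C_i$ are therefore conditionally independent, with

$$
\mathbb P(D_i\leqslant t\,|\,J)=1-\exp(-tJ_i).
$$

Now remove the conditioning and regard $D_i$ as the mark of $J_i$. By fact (a) again, the $D_i$ form a Poisson process whose mean number of points in $(0,t]$ is $\int\{1-\exp(-ts)\}\,\nu(\mathrm ds)=\psi(t)$. Since $\psi$ is an increasing bijection of $[0,\infty)$,

$$
N(x)=\operatorname{card}\{i:\psi(D_i)\leqslant x\}
$$

is a unit rate Poisson process. Label $i$ occurs among $L_1,\ldots,L_n$ if and only if $D_i\leqslant U_n$, which proves identity (3).

Finally, $U_1=\min_iD_i$, so

$$
\mathbb E[\exp(-tT)]=\mathbb P(U_1>t)=\mathbb P[N\{\psi(t)\}=0]=\exp\{-\psi(t)\}. \qquad\square
$$

### A.2. Proof of proposition 2

Fix $t>0$. Let $R(t)$ be the number of arrivals in $(0,t]$, and let $M_r(t)$ be the number of atoms visited exactly $r$ times in that interval. Mark $J_i$ with the number of points of $C_i$ in $(0,t]$. By fact (a), the $M_r(t)$, $r\geqslant1$, are independent Poisson variables with means

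$$
\lambda_r(t)=\int_0^\infty\frac{(ts)^r}{r!}\exp(-ts)\,\nu(\mathrm ds)=p_{\sigma,r}\,t^r(b+t)^{\sigma-r}, \tag{10}
$$

where $p_{\sigma,r}=\sigma(1-\sigma)_{r-1}/r!$. These means sum to $\psi(t)$. This description of the counts is also the basis of Zhou *et al.* (2017).

Take non-negative integers $m_1,m_2,\ldots$ with $\sum_r rm_r=n$ and $\sum_r m_r=k$, and let $A$ be the event that $K_{n,r}=m_r$ for all $r\geqslant 1$. Then

$$
A\cap\{R(t)=n\}=\{M_r(t)=m_r\text{ for all }r\geqslant1\}.
$$

Given $J$, the variable $R(t)$ is independent of $A$ and is Poisson with mean $tT$. Hence $\int_0^\infty(n/t)\,\mathbb P\{R(t)=n\,|\,J\}\,\mathrm dt=1$. Multiplying by $\mathbb P(A\,|\,J)$, taking expectations and using Tonelli's theorem, we obtain

$$
\mathbb P(A)=\int_0^\infty\frac nt\exp\{-\psi(t)\}\prod_r\frac{\lambda_r(t)^{m_r}}{m_r!}\,\mathrm dt
=nI_{n,k}\prod_r\frac{p_{\sigma,r}^{m_r}}{m_r!}. \tag{11}
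$$

Here, with the substitution $y=(b+t)^\sigma$,

$$
\begin{aligned}
I_{n,k}&=\int_0^\infty t^{n-1}(b+t)^{k\sigma-n}\exp\{-\psi(t)\}\,\mathrm dt\\
&=\frac{\exp(\beta)}\sigma\int_\beta^\infty\Big\{1-\Big(\frac\beta y\Big)^{1/\sigma}\Big\}^{n-1}y^{k-1}\exp(-y)\,\mathrm dy .
\end{aligned} \tag{12}
$$

The event $A$ comprises $n!/\prod_r\{(r!)^{m_r}m_r!\}$ values of $\Pi_n$, which are equally likely by exchangeability. By equation (11), each has probability

$$
\frac{\sigma^kI_{n,k}}{\Gamma(n)}\prod_r\{(1-\sigma)_{r-1}\}^{m_r}.
$$

This is the Gibbs form with weights (6).

Now sum equation (11) over all admissible $(m_r)$. The binomial series gives $\sum_{r\geqslant1}p_{\sigma,r}z^r=1-(1-z)^\sigma$. By the multinomial theorem, the sum of the products $\prod_rp_{\sigma,r}^{m_r}/m_r!$ is thus the coefficient of $z^n$ in

$$
\frac{\{1-(1-z)^\sigma\}^k}{k!}=\frac1{k!}\sum_{j=0}^k(-1)^j\binom kj(1-z)^{j\sigma},
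$$

namely $\mathcal G(n,k,\sigma)/n!$. Therefore $\mathbb P(K_n=k)=\mathcal G(n,k,\sigma)I_{n,k}/\Gamma(n)$. Expanding the $(n-1)$th power in equation (12) gives formula (7) for $\beta>0$. For $\beta=0$, the last integral in equation (12) equals $\Gamma(k)$. $\square$

### A.3. Proof of proposition 3

By proposition 1 and the definition $U_n=W_n/T$,

$$
\frac{K_n}{n^\sigma}=\frac{N\{\psi(U_n)\}}{\psi(U_n)}\cdot\frac{\psi(U_n)}{U_n^\sigma}\cdot\Big(\frac{W_n}{n}\Big)^\sigma\cdot T^{-\sigma}. \tag{13}
$$

With probability 1 we have $0<T<\infty$ and, by fact (b), $W_n/n\to1$ and $N(x)/x\to1$. On this event $U_n\to\infty$. Since $\psi(t)/t^\sigma\to1$ by equation (5), each of the first three factors tends to $1$. This proves result (8), with a positive and finite limit.

For $t\geqslant0$, the definition of $f_\sigma$, equation (5) and proposition 1 give

$$
\int_0^\infty\exp(-tx)\exp(\beta-bx)f_\sigma(x)\,\mathrm dx=\exp\{\beta-(b+t)^\sigma\}=\mathbb E[\exp(-tT)].
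$$

By uniqueness of Laplace transforms, $T$ has density $\exp(\beta-bx)f_\sigma(x)$. The substitution $x=s^{-1/\sigma}$, for which $bx=(\beta/s)^{1/\sigma}$ and $|\mathrm dx/\mathrm ds|=1/(\sigma s^{1+1/\sigma})$, gives density (9). $\square$

### A.4. Proof of corollary 1

Fix $j\geqslant1$ and mark $J_i$ with the $j$th smallest point of $C_i$. By fact (a) and equation (10), these marks form a Poisson process whose mean number of points in $(0,t]$ is

$$
\psi_j(t)=\int_0^\infty\mathbb P(W_j\leqslant ts)\,\nu(\mathrm ds)=\psi(t)-\sum_{r=1}^{j-1}\lambda_r(t).
$$

The integral and conditions (1) show that $\psi_j$ is a continuous increasing bijection of $[0,\infty)$. Label $i$ occurs at least $j$ times among $L_1,\ldots,L_n$ exactly when its mark is at most $U_n$. As in Appendix A.1, it follows that

$$
\sum_{r\geqslant j}K_{n,r}=N_j\{\psi_j(U_n)\}
$$

for a unit rate Poisson process $N_j$. By equations (5) and (10), $\psi_j(t)/t^\sigma\to1-\sum_{r=1}^{j-1}p_{\sigma,r}$. Factorization (13), with $N_j$ and $\psi_j$ in place of $N$ and $\psi$, now gives

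$$
n^{-\sigma}\sum_{r\geqslant j}K_{n,r}\to\Big(1-\sum_{r=1}^{j-1}p_{\sigma,r}\Big)S_\sigma\qquad\text{almost surely}.
$$

Subtracting the same relation for $j+1$ yields $K_{n,j}/n^\sigma\to p_{\sigma,j}S_\sigma$. Division by $K_n/n^\sigma\to S_\sigma>0$ completes the proof. $\square$

### A.5. Proof of proposition 4

The theorem of Hartman and Wintner (1941) states that the partial sums $Y_n$ of IID variables with mean $0$ and variance $1$ satisfy $\limsup\pm Y_n/(2n\log\log n)^{1/2}=1$ almost surely. Apply it to $W_n-n$ and to $N(n)-n$, and use the monotonicity of $N$ between integers. Almost surely, $W_n=n+O\{(n\log\log n)^{1/2}\}$ and

$$
\limsup_{x\to\infty}\frac{\pm\{N(x)-x\}}{(2x\log\log x)^{1/2}}=1. \tag{14}
$$

Fix an outcome with these properties. For $t\geqslant U_1$, put $x=\psi(t)$ and let $n$ be defined by $U_n\leqslant t<U_{n+1}$. Every $D_i$ is an arrival time, so $K_n=N(x)$. Since $W_n\leqslant tT<W_{n+1}$, equation (5) gives, as $t\to\infty$,

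$$
x=S_\sigma n^\sigma+O\{n^{\sigma-1/2}(\log\log n)^{1/2}\}+O(1)=S_\sigma n^\sigma+o(n^{\sigma/2}),
$$

because $\sigma-\frac12<\sigma/2$. Consequently

$$
K_n-S_\sigma n^\sigma=N(x)-x+o(n^{\sigma/2}),\qquad x\log\log x\sim S_\sigma n^\sigma\log\log n .
$$

As $t$ runs over $[U_1,\infty)$, $x$ covers a half-line and $n$ takes every positive integer value. The assertion therefore follows from equation (14). $\square$
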